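# Four Operator Splitting without Lagrange Multipliers: a Sharp Smoothness Condition for the Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Slater's condition, the four operator splitting with line search of Briceño-Arias and Roldán solves convex programs whose constraint gradients are merely uniformly continuous. We ask what the same algorithm does when no Lagrange multiplier exists. For problems with bounded domain, the answer depends on the modulus of continuity $\omega$ of the constraint gradients, and the exact criterion is $\int_0^1 ds/\omega(s^2)=+\infty$. For Hölder moduli, this means an exponent of at least $1/2$. Under this condition, the primal iterates are asymptotically feasible and approach the solution set in density. The whole sequence does so if, for instance, there is one constraint and the composite term is real-valued. If the integral is finite, there is such a problem in $\mathbb R^4$ on which the iterates stay away from the unique solution.

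**Keywords.** Constraint qualification, convex optimization, line search, monotone operator theory, splitting algorithms.

## 1. Introduction

We study the numerical solution of the convex program

$$\min_{e(\xi)\le 0}\ f(\xi)+g(M\xi)+h(\xi) \tag{1.1}$$

in the absence of qualification conditions. Here $f$ and $g$ are nonsmooth, $M$ is linear, $\nabla h$ is Lipschitzian, and the constraints $e=(e_1,\dots,e_p)$ are differentiable. Slater's condition fails in natural models. For example, in simple bilevel optimization the constraint is $\phi(\xi)\le\min\phi$, and multipliers typically do not exist.

Briceño-Arias and Roldán [6] split the optimality system of (1.1) into four operators and apply a line search only to the one containing $e$. Their method extends those of Tseng [15] and of Briceño-Arias and Davis [5]. Under Slater's condition and a qualification condition on $g\circ M$, it converges whatever the modulus of continuity of the gradients $\nabla e_i$ [6, Proposition 4.4]. Further line searches for continuous operators are given in [2, 9], and one for Lagrangians with Lipschitzian partial gradients in [7]. These convergence results concern optimality systems which have a solution.

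Without multipliers, the available results deal with other methods. The augmented Lagrangian method is analyzed in [12] and, in great generality, in [1]. It solves a nonlinear subproblem at each iteration, with parameters chosen by the user. The Douglas–Rachford splitting on pathological programs is studied in [13]. The closest explicit result is due to Malitsky [8, Theorem 1(iii)]. For linear constraints and constant step-sizes, he shows that the cluster points of the *averages* of the primal-dual hybrid gradient method are solutions.

Nonlinear constraints add a difficulty. The dual iterates are unbounded and they multiply $\nabla e_i$, so the line search can drive the step-sizes to zero. We ask: *does the algorithm of [6] still solve (1.1)?* We show that the answer is decided by the Osgood-type condition

$$\int_0^1\frac{ds}{\omega(s^2)}=+\infty \tag{O}$$

on the modulus of continuity $\omega$ of the gradients $\nabla e_i$. If (O) holds, the unaveraged iterates approach the solution set, in the senses specified in Theorem 3.8, for all the parameters allowed in [6]. If (O) fails, then for every choice of parameters there is a problem on which no cluster point of the iterates is a solution (Theorem 4.1). Thus $C^{1,1/2}$ constraints are safe, and $C^{1,\nu}$ constraints with $\nu<1/2$ are not.

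We use some known ideas. Tseng-type steps are inexact proximal steps in the sense of Solodov and Svaiter [14]. Comparisons between discrete trajectories are surveyed in [10]. Brézis and Lions [4] identified the role of the condition $\sum\gamma_n^2=+\infty$ in the proximal point algorithm, with rotations as the obstruction. The new ingredients are a logarithmic bound on the sum of the squared steps, which replaces Fejér monotonicity, and the balance between $\omega$ and the growth of the dual iterates.

Section 2 fixes the notation. Section 3 contains the technical lemmas and the convergence theorem. Section 4 proves that (O) is necessary.

## 2. Preliminaries

Let $\mathcal H$ and $\mathcal G$ be real Hilbert spaces. We follow the notation of [3]. In particular, $\Gamma_0(\mathcal H)$ is the class of proper lower semicontinuous convex functions and $J_T=(\mathrm{Id}+T)^{-1}$. The projector, indicator function, normal cone, and distance function of a closed convex set $S$ are $P_S$, $\iota_S$, $N_S$, and $d_S$. Weak cluster points are understood sequentially.

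A *modulus* is a concave increasing bijection $\omega$ of $[0,+\infty[$. It is continuous and subadditive, and $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$.

For $\psi\in\Gamma_0(\mathcal H)$ and $\lambda>0$, the Moreau envelope $\psi_\lambda(y)=\min_\eta\big(\psi(\eta)+\|y-\eta\|^2/(2\lambda)\big)$ is convex, and its gradient is $(y-\operatorname{prox}_{\lambda\psi}y)/\lambda$.

Let $T$ be maximally monotone. We use the following facts from [3, Chapters 20, 21, and 25]. The graph of $T$ is sequentially weak-strong closed. The sum of $T$ and a continuous monotone operator with full domain is maximally monotone. If $\inf\|Tz\|\to+\infty$ as $\|z\|\to+\infty$, then $T$ is surjective.

Given step-sizes $\gamma_k>0$, the *proximal sequence* issued from $\zeta_m$ at index $m$ and its *velocities* are

$$\zeta_{k+1}=J_{\gamma_kT}\zeta_k,\qquad w_k=(\zeta_k-\zeta_{k+1})/\gamma_k\in T\zeta_{k+1}\qquad(k\ge m).$$

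By monotonicity, $\|w_k\|$ is nonincreasing and $\|w_k\|\le\|w\|$ for every $w\in T\zeta_m$. By firm nonexpansiveness, any two proximal sequences satisfy

$$\|\zeta_{k+1}-\zeta'_{k+1}\|^2+\gamma_k^2\|w_k-w_k'\|^2\le\|\zeta_k-\zeta'_k\|^2. \tag{2.1}$$

## 3. Main Results

**Problem 3.1.** Let $f\in\Gamma_0(\mathcal H)$ and $g\in\Gamma_0(\mathcal G)$, and let $\beta,L,D,K$ be positive numbers. Let $h\colon\mathcal H\to\mathbb R$ be convex with a $\beta^{-1}$-Lipschitzian gradient, and let $M\colon\mathcal H\to\mathcal G$ be linear with $\|M\|\le L$. Let $X_1\supset\operatorname{dom}f$ be a closed convex set of diameter at most $D$. Let $\omega$ be a modulus, and let $e_1,\dots,e_p$ be convex and differentiable on an open convex set containing $X_1$, with

$$\|\nabla e_i(\xi)-\nabla e_i(\xi')\|\le K\omega(\|\xi-\xi'\|)\qquad(\xi,\xi'\in X_1). \tag{3.1}$$

Call $\xi$ *feasible* if $\xi\in\operatorname{dom}f$, $M\xi\in\operatorname{dom}g$, and $e(\xi)\le0$. The problem is to solve (1.1), assuming only that a feasible point exists.

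The solution set $S$ is nonempty and weakly compact. We denote the optimal value by $\mu$. By (3.1), each $\nabla e_i$ is bounded on $X_1$, so $e$ is Lipschitzian on $X_1$.

We recall the algorithm of [6, Section 4]. Let $X_2\supset\operatorname{dom}g^*$ be closed and convex, set $X=X_1\times X_2\times\mathbb R^p_+$, and define

$$\begin{aligned}
A(\xi,u,v)&=\partial f(\xi)\times\partial g^*(u)\times N_{\mathbb R_+^p}(v), & B_1(\xi,u,v)&=(\nabla h(\xi),0,0),\\
B_2(\xi,u,v)&=(M^*u,-M\xi,0), & B_3(\xi,u,v)&=\Big(\sum_i v_i\nabla e_i(\xi),0,-e(\xi)\Big).
\end{aligned}$$

Set $B=B_1+B_2+B_3$ and $T=A+B$. Then $\operatorname{dom}T=\operatorname{dom}A\subset X$, and the zeros of $T$ are the Karush–Kuhn–Tucker points of (1.1). Fix

$$\varepsilon,\sigma\in\,]0,1[,\qquad\rho=\min\{2\beta\varepsilon,\sqrt{1-\varepsilon}/L\},\qquad\theta\in\,]0,\sqrt{1-\varepsilon}-L\rho\sigma[. \tag{3.2}$$

Given $z_0\in X$, write $x_n(\gamma)=J_{\gamma A}(z_n-\gamma Bz_n)$ and iterate

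$$x_n=x_n(\gamma_n),\qquad z_{n+1}=P_X\big(x_n+\gamma_n(B_2+B_3)z_n-\gamma_n(B_2+B_3)x_n\big), \tag{3.3}$$

where $\gamma_n$ is the largest $\gamma\in\{\rho\sigma,\rho\sigma^2,\dots\}$ such that

$$\gamma\|B_3z_n-B_3x_n(\gamma)\|\le\theta\|z_n-x_n(\gamma)\|. \tag{3.4}$$

We write $z_n=(z_n^1,z_n^2,z_n^3)$, and likewise for $x_n$. We set

$$y_n=(z_n^2,z_n^3),\qquad d_n=\|z_n-x_n\|,\qquad r_n=\frac{d_n}{\gamma_n},\qquad\underline r_n=\min_{k<n}r_k,\qquad t_n=\sum_{k<n}\gamma_k,$$

and $\kappa=1-\varepsilon-(L\rho\sigma+\theta)^2\in\,]0,1[$. All proximal sequences below use the operator $T$ and these step-sizes. In this section, $C$ denotes constants which depend only on the data, the parameters, and $z_0$.

We describe $T$ through the perturbation function, as in [11]. For $b=(b',b'')\in\mathcal G\times\mathbb R^p$, set

$$F(\xi,b)=\begin{cases}f(\xi)+h(\xi)+g(M\xi+b')&\text{if }\xi\in X_1\text{ and }e(\xi)+b''\le0,\\+\infty&\text{otherwise.}\end{cases}$$

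This function is proper, convex, and lower semicontinuous. For $\xi\in X_1$ and $y=(u,v)\in Y:=\operatorname{dom}g^*\times\mathbb R_+^p$, the Lagrangian is

$$\ell(\xi,y)=\inf_b\big(F(\xi,b)-\langle y,b\rangle\big)=f(\xi)+h(\xi)+\langle M\xi,u\rangle-g^*(u)+\langle v,e(\xi)\rangle,$$

and $\sup_{y\in Y}\ell(\xi,y)=F(\xi,0)$. We have

$$(a,b)\in T(\xi,y)\quad\Longleftrightarrow\quad(a,y)\in\partial F(\xi,b). \tag{3.5}$$

Indeed, both sides say that $b$ attains the infimum defining $\ell(\xi,y)$ and that $\xi$ minimizes $\ell(\cdot,y)-\langle a,\cdot\rangle$. Exchanging $b$ and $y$ preserves the duality pairing, so $T$ is maximally monotone. The same argument with $h=0$ shows that $T-B_1$ is monotone. The dual objective $\psi=F^*(0,\cdot)$ is convex and lower semicontinuous, and $\psi\ge-\mu$.

Our first lemma uses the boundedness of $X_1$ to relate $T$ to $\psi$.

**Lemma 3.2.** *The function $\psi$ is proper. Let $y\in\mathcal G\times\mathbb R^p$, $\lambda>0$, and $G=\nabla\psi_\lambda(y)$. Then the following hold:*

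1. *There exists $\xi\in X_1$ such that $(0,G)\in T(\xi,y-\lambda G)$.*
2. *If $(a,b)\in T(\xi',y)$, then $\|G\|^2\le\langle b,G\rangle+D\|a\|/\lambda$.*
3. *$\sum_{j\in\mathbb N}2^j\|\nabla\psi_{2^j}(y)\|^2<+\infty$.*

*Proof.* 1: The operator $(\xi,\eta)\mapsto T(\xi,\eta)+(0,(\eta-y)/\lambda)$ is maximally monotone. It is strongly monotone in $\eta$, and $\xi$ is bounded on its domain. Hence the norms of its values tend to $+\infty$ with $\|(\xi,\eta)\|$, and it has a zero $(\xi,\eta)$. By (3.5), $(\xi,(y-\eta)/\lambda)\in\partial F^*(0,\eta)$. Thus $\psi$ is proper and $(y-\eta)/\lambda\in\partial\psi(\eta)$, that is, $\eta=y-\lambda G$.

2: By monotonicity and 1, $\langle a,\xi'-\xi\rangle+\langle b-G,\lambda G\rangle\ge0$.

3: We have $-\mu\le\psi_{2\lambda}(y)\le\psi(\eta)+\|y-\eta\|^2/(4\lambda)=\psi_\lambda(y)-\lambda\|G\|^2/4$. Sum over $\lambda=2^j$. ∎

**Lemma 3.3.** *The line search terminates, and $r_n\le C\big(d_n+\|z_n^3\|\,\omega(d_n)\big)$ for every $n$.*

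*Proof.* Set $\delta(\gamma)=\|z_n-x_n(\gamma)\|$. The monotonicity of $A$ and the Cauchy–Schwarz inequality give

$$\big(\delta(\gamma)-\delta(\gamma')\big)\big(\delta(\gamma)/\gamma-\delta(\gamma')/\gamma'\big)\le0.$$

Hence $\delta(\gamma)$ is nondecreasing and $\delta(\gamma)/\gamma$ is nonincreasing (see also [6, Lemma 3.2]). If $\gamma$ is rejected, (3.1) yields

$$\theta\,\delta(\gamma)/\gamma<\|B_3z_n-B_3x_n(\gamma)\|\le C\big(\delta(\gamma)+\|z_n^3\|\,\omega(\delta(\gamma))\big). \tag{3.6}$$

Suppose that every trial is rejected. The right-hand side of (3.6) is bounded, so $\delta(\gamma)\to0$. Then the right-hand side tends to $0$, while the left-hand side is at least $\theta\delta(\rho\sigma)/(\rho\sigma)>0$. This is a contradiction.

The estimate is clear if $\gamma_n=\rho\sigma$. Otherwise, apply (3.6) to $\gamma_n/\sigma$ and use $d_n\le\delta(\gamma_n/\sigma)\le d_n/\sigma$. ∎

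Set $q_n=(z_n-x_n)/\gamma_n-Bz_n+Bx_n$ and $\tilde q_n=q_n+B_1z_n-B_1x_n$. By (3.2)–(3.4),

$$q_n\in Tx_n\qquad\text{and}\qquad\|q_n\|\le4r_n. \tag{3.7}$$

**Lemma 3.4.** *For every $\zeta\in X$ and every $k$,*

$$\|z_{k+1}-\zeta\|^2\le\|z_k-\zeta\|^2-2\gamma_k\langle\tilde q_k,x_k-\zeta\rangle-(\kappa+\varepsilon)d_k^2. \tag{3.8}$$

*Moreover, let $(\zeta_k)$ be a proximal sequence with velocities $(w_k)$, and set $\Delta_k=\|z_{k+1}-\zeta_{k+1}\|^2-\|z_k-\zeta_k\|^2$. Then:*

- *(a) $\Delta_k\le d_k^2$.*
- *(b) $\Delta_k\le\frac2\kappa\gamma_k^2\|w_k\|^2-\frac\kappa2d_k^2$.*
- *(c) $\Delta_k\le-\frac\kappa2d_k^2$ if $\|w_k\|\le\kappa r_k/4$.*

*Proof.* The point $z'=z_k-\gamma_k\tilde q_k$ satisfies $z_{k+1}=P_Xz'$ and $\|z'-x_k\|\le(L\rho\sigma+\theta)d_k$. Thus (3.8) follows from the identity

$$\|z'-\zeta\|^2=\|z_k-\zeta\|^2-2\gamma_k\langle\tilde q_k,x_k-\zeta\rangle+\|z'-x_k\|^2-d_k^2.$$

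Now take $\zeta=\zeta_{k+1}\in X$. Since $T-B_1$ is monotone and $B_1$ is $\beta$-cocoercive,

$$\langle\tilde q_k-w_k,x_k-\zeta\rangle\ge\langle B_1z_k-B_1\zeta,x_k-\zeta\rangle\ge-d_k^2/(4\beta).$$

Insert this in (3.8), and use $\gamma_k\le2\beta\varepsilon$ and $\zeta_k=\zeta+\gamma_kw_k$. We obtain

$$\Delta_k\le2\gamma_k\langle w_k,z_k-x_k\rangle-\gamma_k^2\|w_k\|^2-\kappa d_k^2,$$

which implies (a), (b), and (c). ∎

The next lemma controls the growth of the iterates.

**Lemma 3.5.** *Set $R_j=1+2^j\|\nabla\psi_{2^j}(y_0)\|$. Then $\sum_j2^{-j}R_j^2<+\infty$, and the following hold for every $j\in\mathbb N$:*

1. *There exists $(\zeta^{(j)},w^{(j)})\in\operatorname{gra}T$ with $\|\zeta^{(j)}-z_0\|\le CR_j$ and $\|w^{(j)}\|\le2^{-j}R_j$.*
2. *If $t_n\le2^j$, then $\|z_n\|^2+\sum_{k<n}d_k^2\le CR_j^2$.*

*Proof.* The summability and 1 follow from Lemma 3.2. Let $(\zeta_k)$ be the proximal sequence issued from $\zeta^{(j)}$ at index $0$. If $t_n\le2^j$, then $\|\zeta_n-\zeta^{(j)}\|\le R_j$, and Lemma 3.4(b) gives

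$$\|z_n-\zeta_n\|^2+\frac\kappa2\sum_{k<n}d_k^2\le CR_j^2+\frac{2\rho}\kappa\,t_n\,2^{-2j}R_j^2.$$

This proves 2. ∎

When $T$ has a zero, Fejér monotonicity gives $\sum d_k^2<+\infty$. The following bound is our substitute.

**Lemma 3.6.** *If $0<\underline r_n\le1/2$, then $\sum_{k<n}d_k^2\le C\ln(1/\underline r_n)$.*

*Proof.* Let $\zeta_k=(\xi_k,\eta_k)$ be the proximal sequence issued from $z_0$ at index $0$, with velocities $w_k=(a_k,b_k)$. For $0<s\le\|w_0\|$, the set $I=\{k\mid s<\|w_k\|\le2s\}$ is an interval of integers. We claim that, uniformly in $s$,

$$\sum_{k\in I}\gamma_k^2\|w_k\|^2\le C. \tag{3.9}$$

Assume $I\ne\varnothing$, and set $m=\min I$, $\lambda=16D/s$, and $G_k=\nabla\psi_\lambda(\eta_{k+1})$. Lemma 3.2(2) gives

$$\|G_k\|^2\le\langle b_k,G_k\rangle+s^2/8,\quad\text{hence}\quad\|G_k\|\le3s\qquad(k\in I). \tag{3.10}$$

Let $l$ be the first $k\in I$ with $\|G_k\|\le s/2$, and set $l=+\infty$ if there is none. The indices $m$ and $l$ contribute at most $2\rho^2\|w_0\|^2$ to (3.9).

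*Indices $k>l$.* By Lemma 3.2(1), there is a point $\zeta'$ with $(0,G_l)\in T\zeta'$ and $\|\zeta'-\zeta_{l+1}\|\le D+\lambda s/2=9D$. The proximal sequence issued from $\zeta'$ at index $l+1$ has velocities $\|w_k'\|\le s/2$. Thus $\|w_k-w_k'\|\ge\|w_k\|/2$ for $k\in I$ with $k>l$. By (2.1), these indices contribute at most $4(9D)^2$.

*Indices $m<k<l$.* Fix $m'\in I$ with $m<m'<l$, and set $\tau=\sum_{m<k\le m'}\gamma_k$. For $m<k\le m'$, convexity and (3.10) give $\psi_\lambda(\eta_k)-\psi_\lambda(\eta_{k+1})\ge\gamma_k\langle b_k,G_k\rangle\ge\gamma_ks^2/8$. Therefore

$$\tau s^2/8\le\psi_\lambda(\eta_{m+1})-\psi_\lambda(\eta_{m'+1}). \tag{3.11}$$

By Lemma 3.5, $R_j\le C_02^{j/2}$ for some constant $C_0$. Take the least $j\in\mathbb N$ with $C_02^{-j/2}\le s/256$. Then $R_j\le C/s$. The proximal sequence issued from $\zeta^{(j)}$ at index $0$ has velocities of norm at most $s/256$. By (2.1), it stays within distance $C_1/s$ of $(\zeta_k)$, where $C_1$ does not depend on $s$.

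Let $\eta'$ be its dual component at index $m+1$, and set $G'=\nabla\psi_\lambda(\eta')$. Lemma 3.2(2) gives $\|G'\|^2\le s\|G'\|/256+s^2/4096$, so $\|G'\|\le s/32$. By convexity,

$$\begin{aligned}
\psi_\lambda(\eta_{m+1})-\psi_\lambda(\eta_{m'+1})&\le\|G_m\|\,\|\eta_{m+1}-\eta'\|+\|G'\|\,\|\eta'-\eta_{m'+1}\|\\
&\le3C_1+\frac s{32}\Big(\frac{C_1}s+2s\tau\Big).
\end{aligned}$$

Together with (3.11), this yields $\tau s^2\le64C_1$. Hence $\sum_{m<k\le m'}\gamma_k^2\|w_k\|^2\le4\rho s^2\tau\le C$, which proves (3.9).

Finally, apply Lemma 3.4(c) to the indices $k<n$ with $\|w_k\|\le\kappa\underline r_n/4$, and Lemma 3.4(b) to the others. Since $\zeta_0=z_0$,

$$\frac\kappa2\sum_{k<n}d_k^2\le\frac2\kappa\sum_{\|w_k\|>\kappa\underline r_n/4}\gamma_k^2\|w_k\|^2.$$

The indices on the right are covered by at most $C\ln(1/\underline r_n)$ of the sets $I$, and (3.9) concludes the proof. ∎

The residuals $r_n$ need not decrease. Nevertheless, small residuals along a subsequence control the whole sequence.

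**Lemma 3.7.** *Suppose that $r_n>0$ for every $n$ and that $\inf_nr_n=0$. Then there exist $(\hat z_n,\hat w_n)\in\operatorname{gra}T$ such that $z_n-\hat z_n\to0$ and $\hat w_n\to0$.*

*Proof.* Set $\Lambda=16/\kappa$ and fix $n$ with $\underline r_n\le1/2$. For $s\ge\underline r_n$, define

$$m(s)=\max\{k<n\mid r_k\le s\},\qquad U(s)=\sum_{m(s)<k<n}d_k^2.$$

Let $(\zeta_k)$ be the proximal sequence issued from $x_{m(s)}$ at index $m(s)$. By (3.7), its velocities have norm at most $4s$. Its initial distance to $z_{m(s)}$ is $d_{m(s)}\le\rho s$. Apply Lemma 3.4(a) for $m(s)\le k\le m(\Lambda s)$, and Lemma 3.4(c) for $m(\Lambda s)<k<n$, where $r_k>\Lambda s$. This gives

$$\|z_n-\zeta_n\|^2+(1+\kappa/2)\,U(\Lambda s)\le U(s)+2\rho^2s^2. \tag{3.12}$$

Set $s_i=\Lambda^i\underline r_n$. By (3.12) and induction,

$$U(s_i)\le(1+\kappa/2)^{-i}U(s_0)+\rho^2s_i^2.$$

Take the largest $i$ with $s_i\le\sqrt{\underline r_n}$. Then $(1+\kappa/2)^{-i}\le2\underline r_n^{\,\alpha}$, where $\alpha=\ln(1+\kappa/2)/(2\ln\Lambda)>0$. Let $(\hat z_n,\hat w_n)=(\zeta_n,w_{n-1})$ come from the proximal sequence associated with $s=s_i$. By (3.12) and Lemma 3.6,

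$$\|z_n-\hat z_n\|^2\le C\underline r_n^{\,\alpha}\ln(1/\underline r_n)+3\rho^2\underline r_n,\qquad\|\hat w_n\|\le4\sqrt{\underline r_n}.$$

Both bounds tend to $0$. ∎

We can now prove the convergence theorem. Let $V(b)=\inf_\xi F(\xi,b)$ be the value function.

**Theorem 3.8.** *In Problem 3.1, suppose that $\operatorname{zer}T=\varnothing$, and let $(z_n)$ be generated by (3.2)–(3.4). Then $t_n\to+\infty$, and every weak cluster point of the averages $t_n^{-1}\sum_{k<n}\gamma_kz_k^1$ belongs to $S$. If, in addition, $\omega$ satisfies (O), the following hold:*

1. *$\liminf r_n=0$, and there exist $(\hat z_n,\hat w_n)\in\operatorname{gra}T$ with $z_n-\hat z_n\to0$ and $\hat w_n\to0$. In particular, $\limsup e_i(z_n^1)\le0$ for every $i$, and the distance from $Mz_n^1$ to $\operatorname{dom}g$ tends to $0$.*
2. *For every weakly open set $W\supset S$,*
$$\frac1{t_n}\sum_{k<n,\ z_k^1\notin W}\gamma_k\to0.$$
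3. *If the restriction of $V$ to $\operatorname{dom}V$ is upper semicontinuous at $0$, then every weak cluster point of $(z_n^1)$ belongs to $S$.*
4. *The hypothesis of 3 holds if $g$ is real-valued and each $e_i$ which vanishes at all feasible points is nonnegative on $\operatorname{dom}f$. The latter condition is automatic when $p=1$.*

*Proof.* By (3.7), $r_n>0$ for every $n$. Suppose that $(t_n)$ is bounded. By Lemma 3.5, $(z_n)$ is bounded and $d_n\to0$. Lemma 3.3 and (3.7) then give $q_n\to0$, so any weak cluster point of $(x_n)$ is a zero of $T$. This contradiction proves that $t_n\to+\infty$. Lemma 3.5 and the Cauchy–Schwarz inequality now yield

$$\|z_n\|^2+\sum_{k<n}d_k^2=o(t_n)\qquad\text{and}\qquad\sum_{k<n}\gamma_kd_k=o(t_n). \tag{3.13}$$

Fix $\bar\xi\in S$ and $y\in Y$, and set $\zeta=(\bar\xi,y)\in X$. Write $q_k=(a,b)$. By (3.5), the subgradient inequality for $F$ between $(x_k^1,b)$ and $(\bar\xi,0)$ gives

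$$\langle q_k,x_k-\zeta\rangle\ge F(x_k^1,b)-\langle y,b\rangle-\mu\ge\ell(x_k^1,y)-\mu.$$

Moreover, $\langle\tilde q_k-q_k,x_k-\zeta\rangle\ge-Dd_k/\beta$. With $E_k=\|z_k-(\bar\xi,0)\|^2$, (3.8) therefore implies

$$2\gamma_k\big(\ell(x_k^1,y)-\mu\big)\le E_k-E_{k+1}+2\langle y,y_{k+1}-y_k\rangle+2D\gamma_kd_k/\beta. \tag{3.14}$$

Sum (3.14) over $k<n$ and divide by $t_n$. By (3.13), convexity, and weak lower semicontinuity, every weak cluster point $\xi$ of the averages of $(x_k^1)$ satisfies $\ell(\xi,y)\le\mu$. Taking the supremum over $y\in Y$ gives $\xi\in S$. By (3.13), the averages of $(z_k^1)$ have the same weak cluster points.

From now on, assume (O).

1: Suppose that $\delta=\inf_nr_n>0$. For large $j$, we have $\|w^{(j)}\|\le\kappa\delta/4$. Lemma 3.4(c), applied to the proximal sequence issued from $\zeta^{(j)}$, gives $\sum_kd_k^2<+\infty$.

For large $j$, the finite set $I_j=\{k\mid2^{j-1}<t_k\le2^j\}$ satisfies $\sum_{k\in I_j}\gamma_k\ge2^{j-1}-\rho\ge2^{j-2}$. Set $s_j=\min_{k\in I_j}\sqrt{d_k}>0$. For $k\in I_j$, we have $d_k^2=\gamma_kr_kd_k\ge\delta\gamma_ks_j^2$. Hence

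$$\sum_j2^js_j^2<+\infty.$$

At the index which defines $s_j$, Lemmas 3.3 and 3.5 give $\delta\le C(s_j^2+R_j\omega(s_j^2))$. Thus $1/\omega(s_j^2)\le CR_j/\delta$ for all $j$ from some $j_0$ on. Since $s_j\to0$, the nonempty intervals among $[s_{j+1},s_j]$, $j\ge j_0$, cover $]0,s_{j_0}]$. Therefore

$$\int_0^{s_{j_0}}\frac{ds}{\omega(s^2)}\le\sum_{j\ge j_0}\frac{s_j}{\omega(s_{j+1}^2)}\le\frac C\delta\Big(\sum_{j\ge j_0}2^js_j^2\Big)^{1/2}\Big(\sum_{j\ge j_0}2^{-j}R_{j+1}^2\Big)^{1/2}<+\infty,$$

which contradicts (O). Hence $\liminf r_n=0$, and Lemma 3.7 provides $(\hat z_n,\hat w_n)$.

Write $\hat z_n=(\hat\xi_n,\hat y_n)$ and $\hat w_n=(a_n,b_n)$. By (3.5), $(\hat\xi_n,b_n)\in\operatorname{dom}F$. Since $b_n\to0$ and $z_n^1-\hat\xi_n\to0$, the remaining assertions follow.

2: Split $\mathbb N$ into consecutive blocks $n_i\le k<n_{i+1}$ with $1\le t_{n_{i+1}}-t_{n_i}\le1+\rho$. The proximal sequence issued from $\hat z_{n_i}$ at index $n_i$ moves by at most $(1+\rho)\|\hat w_{n_i}\|$ during block $i$. Lemma 3.4(b) then shows that

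$$\max_{n_i\le k\le n_{i+1}}\|z_k-z_{n_i}\|\to0\qquad\text{and}\qquad d_k\to0. \tag{3.15}$$

Since $S$ is weakly compact, there is a weakly open neighborhood $W_0$ of $0$ with $S+W_0+W_0\subset W$. Set $W'=S+W_0$. As $d_k\to0$, it suffices to prove the assertion for $x_k^1$ and $W'$.

The set $X_1\setminus W'$ is weakly compact, so $F(\cdot,0)>\mu+c$ on it for some $c>0$. Let $\delta>0$. By weak compactness and lower semicontinuity, there is a finite set $Y_0\subset Y$ such that $\ell_0=\max_{y\in Y_0}\ell(\cdot,y)$ satisfies

$$\ell_0>\mu-\delta\ \text{ on }X_1\qquad\text{and}\qquad\ell_0>\mu+c\ \text{ on }X_1\setminus W'.$$

On block $i$, use (3.14) with a point $y\in Y_0$ which attains $\ell_0(x_{n_i}^1)$. The differences $\ell(\cdot,y)-\ell(\cdot,y')$, for $y,y'\in Y_0$, are Lipschitzian on $\operatorname{dom}f$. Hence (3.15) gives, as $i\to\infty$,

$$2\sum_{n_i\le k<n_{i+1}}\gamma_k\big(\ell_0(x_k^1)-\mu\big)\le E_{n_i}-E_{n_{i+1}}+o(1).$$

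Summing over the blocks and using $t_{n_i}\ge i$, we obtain

$$\limsup_n\frac1{t_n}\sum_{k<n,\ x_k^1\notin W'}\gamma_k\le\frac\delta c.$$

Since $c$ does not depend on $\delta$, the result follows.

3: By (3.5), $F(\hat\xi_n,b_n)\le V(b_n)+D\|a_n\|$, where $b_n\in\operatorname{dom}V$ and $b_n\to0$. Thus $\limsup F(\hat\xi_n,b_n)\le V(0)=\mu$. By weak lower semicontinuity, every weak cluster point $\xi$ of $(z_n^1)$ satisfies $F(\xi,0)\le\mu$.

4: Let $I$ be the set of indices $i$ such that $e_i$ vanishes at all feasible points. By averaging, there is a feasible $\tilde\xi$ with $e_i(\tilde\xi)<0$ for all $i\notin I$. Fix $\tau\in\,]0,1[$ and set $\xi_\tau=(1-\tau)\bar\xi+\tau\tilde\xi$.

If $b\in\operatorname{dom}V$, then $b_i''\le0$ for $i\in I$, because $e_i\ge0$ on $\operatorname{dom}f$. Hence $e(\xi_\tau)+b''\le0$ for all sufficiently small $b\in\operatorname{dom}V$. Since $g$ is continuous,

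$$\limsup_{b\to0,\ b\in\operatorname{dom}V}V(b)\le F(\xi_\tau,0)\le(1-\tau)\mu+\tau F(\tilde\xi,0).$$

Now let $\tau\downarrow0$. Finally, if $p=1$, any point of $\operatorname{dom}f$ at which $e_1<0$ is feasible. This proves the last assertion. ∎

**Remark 3.9.**

1. If $\operatorname{zer}T\ne\varnothing$, then $(z_n)$ converges weakly to a zero of $T$ for every $\omega$, as in [6]. Indeed, Lemma 3.4(c) with constant proximal sequences gives Fejér monotonicity and $d_n\to0$. Lemma 3.3 and (3.7) give $q_n\to0$, and [3, Lemma 2.47] applies.
2. If $\mathcal H$ is finite dimensional, assertion 2 means that $t_n^{-1}\sum_{k<n}\gamma_kd_S(z_k^1)\to0$. The conclusion of 3 means that $d_S(z_n^1)\to0$.
3. Assertion 4 covers simple bilevel problems with a known lower-level optimal value and a real-valued $g$, such as an $\ell^1$ norm.

## 4. Necessity of the Condition

The following example satisfies all the assumptions of [6, Proposition 4.4] except the existence of a strictly feasible point. Like the experiments in [6], it involves a box and an $\ell^1$ term.

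**Theorem 4.1.** *Let $\omega$ be a modulus which violates (O). Fix $\beta,L>0$ and any parameters as in (3.2). Then there is an instance of Problem 3.1 with $\mathcal H=\mathbb R^4$, $p=1$, $f$ the indicator function of a box, $g=\|\cdot\|_1$, $h$ linear, and $S=\{0\}$, and there is $z_0\in X$, such that*

$$\|z_n^1\|\ge1/4\qquad\text{and}\qquad r_n\ge L/3\qquad\text{for every }n\in\mathbb N.$$

*Proof.* We use one coordinate to make the multiplier grow and a second one to force small step-sizes. The remaining coordinates rotate.

*Step 1: the data.* Set $H=\sqrt{\omega^{-1}}$, which is the inverse of $s\mapsto\omega(s^2)$. By Tonelli's theorem,

$$\int_0^1\frac{H(r)}{r^2}\,dr\le\int_0^{H(1)}\frac{ds}{\omega(s^2)}<+\infty. \tag{4.1}$$

Since $H(r)/(2r)\le\int_r^{2r}H(t)t^{-2}dt$, we have $H(r)=o(r)$ as $r\downarrow0$.

Set $\alpha=\sigma\theta L/12$, $N=6L/\alpha$, and

$$Q(r)=r+\int_0^r\frac{H(Nt)}{t^2}\,dt\qquad(r\ge0).$$

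Let $\phi_1$ and $\phi_2$ be the convex $C^1$ functions which vanish on $]-\infty,0]$ and satisfy $\phi_1'=Q^{-1}$ and $\phi_2'=\omega$ on $[0,+\infty[$. Then $\phi_1'$ is $1$-Lipschitzian. Moreover, $\phi_1(Q(r))=\int_0^rtQ'(t)\,dt\ge\int_{r/2}^rH(Nt)t^{-1}dt$, so

$$\phi_1(a)\ge\tfrac12H\big(N\phi_1'(a)/2\big)\qquad(a\ge0). \tag{4.2}$$

For $\xi=(a,b,c)\in\mathbb R\times\mathbb R\times\mathbb R^2$, define

$$h(\xi)=-\alpha(a+b),\qquad M\xi=Lc,\qquad e(\xi)=\phi_1(a)+\phi_2(b).$$

Take $X_1=[0,1]^2\times[-1,1]^2$, $f=\iota_{X_1}$, $g=\|\cdot\|_1$ on $\mathbb R^2$, and $X_2=[-1,1]^2$. Condition (3.1) holds because $t+\omega(t)\le K\omega(t)$ on $[0,\operatorname{diam}X_1]$ for some $K$. Feasible points have $a=b=0$, so $S=\{0\}$.

*Step 2: the invariants.* Identify $(c,u)$ with $c+\mathrm iu\in\mathbb C^2$. We show that, for $v_0$ large, every iterate $z=(a,b,c,u,v)$ satisfies

$$b=0,\qquad v\ge v_0,\qquad v\phi_1'(a)\ge\alpha/2,\qquad(v+a)\phi_1'(a)\le3\alpha, \tag{4.3}$$

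$$c+\mathrm iu=\chi\,(1,\mathrm i)\quad\text{for some }\chi\in\mathbb C\text{ with }1/4\le|\chi|\le1/2. \tag{4.4}$$

We start from $a_0=Q(\alpha/v_0)$, $b_0=0$, $\chi_0=1/2$, and $v_0$. These values satisfy (4.3) and (4.4) when $v_0$ is large.

Below, $o(\cdot)$ refers to $v_0\to+\infty$, uniformly over all $z$ satisfying (4.3) and (4.4). The constant $C$ is independent of $z$ and $v_0$. For such $z$, we have

$$\alpha/(2v)\le\phi_1'(a)\le a=o(1)\qquad\text{and}\qquad\|c\|=\|u\|=|\chi|.$$

*Step 3: the line search.* For $\gamma\le\rho\sigma$, we have $\gamma L\le1$, and the trial point $x(\gamma)$ has the components

$$\begin{aligned}
a_\gamma&=P_{[0,1]}\big(a+\gamma(\alpha-v\phi_1'(a))\big), & b_\gamma&=\gamma\alpha,\\
c_\gamma+\mathrm iu_\gamma&=(1+\mathrm i\gamma L)(c+\mathrm iu), & v_\gamma&=v+\gamma\phi_1(a).
\end{aligned}$$

The projections acting on $c$ and $u$ are inactive because $|1+\mathrm i\gamma L|\,|\chi|<1$. Since $|a_\gamma-a|\le2\alpha\gamma$, we obtain, for $v_0$ large,

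$$\frac L3\le\frac{\|z-x(\gamma)\|}\gamma\le L,\qquad v\,\omega(\gamma\alpha)\le\|B_3z-B_3x(\gamma)\|\le2v\,\omega(\gamma\alpha)+C\gamma v. \tag{4.5}$$

From now on, $\gamma$ is the accepted step-size. By (3.4) and (4.5), $v\,\omega(\gamma\alpha)\le L$. Hence

$$\gamma\le H(L/v)^2/\alpha=o(v^{-2}). \tag{4.6}$$

In particular $\gamma<\rho\sigma$, so $\gamma/\sigma$ was rejected. By (4.5) and (4.6), $\theta L/3\le2v\,\omega(\gamma\alpha)/\sigma+o(1)$. For $v_0$ large, this gives

$$v\,\omega(\gamma\alpha)\ge\alpha. \tag{4.7}$$

*Step 4: the update.* Set $\pi=v_\gamma\phi_1'(a_\gamma)$. By (4.6), $\pi=v\phi_1'(a)+o(1)$. The coordinate $a$ moves by $o(1/v)$, while $\alpha/(2v)\le a=o(1)$, so the projections acting on it are inactive. Thus (3.3) gives

$$\begin{aligned}
a^+&=a+\gamma(\alpha-\pi), & b^+&=P_{[0,1]}\big(\gamma\alpha-\gamma v_\gamma\omega(\gamma\alpha)\big)=0,\\
\chi^+&=(1+\mathrm i\gamma L-\gamma^2L^2)\chi, & v^+&=v+\gamma\big(\phi_1(a_\gamma)+\phi_2(\gamma\alpha)\big),
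\end{aligned}$$

where $b^+=0$ follows from (4.7). For $v_0$ large, $v\le v^+\le v+\gamma\alpha\le2v$.

Both $v^+\phi_1'(a^+)$ and $(v^++a^+)\phi_1'(a^+)$ equal $\pi+o(1)$. We check the last two inequalities in (4.3).

- If $\pi>\alpha$, the lower bound holds for $v_0$ large. If $\pi\le\alpha$, it is inherited, because $a^+\ge a$ and $v^+\ge v$.
- If $\pi<2\alpha$, the upper bound holds for $v_0$ large. If $\pi\ge2\alpha$, it is inherited, because $a^+\le a-\gamma\alpha$ and $v^++a^+\le v+a$.

Thus (4.3) is preserved.

*Step 5: the rotation persists.* For $v_0$ large, $\phi_1'(a_\gamma)\ge\alpha/(3v)$. By (4.2), $v^+-v\ge\gamma H(L/v)/2$. Combining this with (4.6) and $v^+\le2v$, we get

$$\gamma^2\le\frac2\alpha H(L/v)(v^+-v)\le\frac2\alpha\int_v^{v^+}H(2L/t)\,dt.$$

Suppose that $z_0,\dots,z_n$ satisfy (4.3) and (4.4). By (4.1), for $v_0$ large independently of $n$,

$$\sum_{k\le n}\gamma_k^2\le\frac{4L}\alpha\int_0^{2L/v_0}\frac{H(r)}{r^2}\,dr\le\frac3{4L^2}.$$

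Since $|\chi_{k+1}|^2=(1-\gamma_k^2L^2+\gamma_k^4L^4)|\chi_k|^2$, it follows that

$$\frac14\ge|\chi_{n+1}|^2\ge\frac14\Big(1-L^2\sum_{k\le n}\gamma_k^2\Big)\ge\frac1{16}.$$

Thus (4.4) is preserved, and the induction is complete. The conclusions follow from $\|z_n^1\|\ge|\chi_n|$ and (4.5). ∎

Theorem 3.8, Remark 3.9, and Theorem 4.1 together give the following characterization.

**Corollary 4.2.** *Fix a modulus $\omega$, constants $\beta,L>0$, and parameters as in (3.2). The following are equivalent, where 2–4 are required for every $z_0\in X$:*

1. *$\omega$ satisfies (O).*
2. *$\liminf r_n=0$ for every instance of Problem 3.1.*
3. *$\liminf d_S(z_n^1)=0$ for every finite dimensional instance.*
4. *$d_S(z_n^1)\to0$ for every finite dimensional instance with $p=1$ and $g$ real-valued.*

**Remark 4.3.** The modulus $\omega(t)=t^\nu$, $0<\nu\le1$, satisfies (O) if and only if $\nu\ge1/2$. A modulus equal to $\sqrt t\,(\ln(1/t))^\lambda$ near $0$ satisfies (O) if and only if $\lambda\le1$. In particular, Theorem 3.8 applies to finite dimensional constraints of the form $\|P\xi-b\|_q^q\le\delta$, with $P$ linear, whenever $q\ge3/2$.

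## 5. Conclusions

When Lagrange multipliers exist, the four operator splitting with line search converges for every modulus of continuity of the constraint gradients. When they do not, its weighted averages still solve problems with bounded domain, but its iterates are guaranteed to approach the solution set exactly under condition (O).

In full generality, we proved that the whole sequence is asymptotically feasible and that it converges to the solution set in density. We proved that all its weak cluster points are solutions under a continuity condition on the value function, which holds for a single constraint and a real-valued $g$. We do not know whether that condition can be removed.
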